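# Near-optimal synaptic memory in untuned threshold networks

Claude

*Autonomous unpublished manuscript*

**Bounded synapses can combine strong initial traces with nearly linear capacity if memories decay as the inverse square root of their age. The known construction of this decay from interacting biochemical processes matches couplings to capacities and assumes that memories have been decorrelated. We show that neither step is needed when the couplings have thresholds. We solve such networks exactly for arbitrary wiring. If their capacity grows roughly exponentially with distance from the input, as it does in a random graph, then $N$ synapses have a signal to noise ratio of at least $c\sqrt{N/(t\ln T)}$ at every age $t$ up to a horizon $T$. One fixed network achieves this for any timing of events, and for every stationary stream in which memories recur with nonnegative weights and a fixed fraction of the variance is new on each timescale. No synapse improves the whole curve by more than a constant factor, and no fixed linear synapse attains it on all these streams. For uncorrelated memories and a random tree, the constant tends to $14\zeta(3)/\pi^{5/2}\approx0.962$ at intermediate ages, against an upper limit of 1. The results assume balanced potentiation and depression, no leakage below threshold, and fast flow above it.**

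## Introduction

A synapse with a limited range must overwrite old memories to store new ones. For $N$ simple bounded synapses, the resulting lifetime is at most of order $\sqrt N$ (Amit and Fusi, 1994; Fusi and Abbott, 2007). Cascades of hidden states combine this lifetime with a strong initial trace (Fusi et al., 2005), and longer lifetimes require many more states (Lahiri and Ganguli, 2013). Benna and Fusi (2015) obtained a lifetime of order $N/\ln N$ from a chain of variables that behave like communicating vessels. Its traces decay as $t^{-1/2}$, the slowest power law compatible with a small dynamical range.

That construction has two premises. The first concerns the synapse: the tubes must narrow at the rate at which the vessels widen. Independent perturbations of the parameters are tolerated, but this systematic relation sets the exponent. With equal tubes, the same vessels forget as $1/t$. The second premise concerns the input: successive modifications must be uncorrelated and must arrive at a roughly steady rate. Real experiences recur, are rehearsed, and come in bursts. Benna and Fusi leave these matters to genetic or homeostatic tuning, a preprocessing stage, and a possible triggering mechanism. It is therefore unclear whether the optimal law is something a biochemical network would readily have, and whether it survives realistic experience.

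Here we prove that one change removes both premises. We let each tube conduct only when the difference between the levels at its ends reaches a threshold. Such a network has no time constants. It behaves as a sum of variables confined to intervals of different half-widths $L$, and each variable forgets when the accumulated input has wandered a distance of about $L$. In a network that grows exponentially, the variables of scale $L$ contribute to the weight with a gain of about $1/L$. The strength of a trace is thus the reciprocal of the distance the input has wandered since storage. This equals $t^{-1/2}$ for uncorrelated memories. For correlated memories it is the kernel that one would design if the correlations were known.

## The memory benchmark

Memory $j$ assigns to each of $N$ synapses an independent fair sign $\xi_j=\pm1$. Unless stated otherwise, our results also hold for standard Gaussian $\xi_j$. We number plasticity events by age, with $t=1$ the most recent. At a given synapse, event $t$ requests the modification

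$$x_t=\sum_j a_{tj}\,\xi_j,\qquad a_{tj}\ge0,\qquad \sum_j a_{tj}^2=1. \tag{1}$$

The *schedule* $(a_{tj})$ specifies how strongly each memory is experienced at each event. It is deterministic, common to all synapses, and unknown to them. The physical times of the events are arbitrary. The benchmark of Benna and Fusi is the *uncorrelated stream* $x_t=\xi_t$.

If $w$ is the present weight, the signal and the ideal observer's signal to noise ratio are

$$\mathcal S_j=\mathbb E[w\,\xi_j],\qquad \mathrm{SNR}_j=\sqrt N\,\frac{\mathcal S_j}{\sqrt{\operatorname{Var}w}} .$$

For binary memories, centered weights and $\mathcal S_j>0$, Chebyshev's inequality shows that the overlap of the $N$ weights with memory $j$ is positive with probability at least $1-\mathrm{SNR}_j^{-2}$. Since the $\xi_j$ are orthonormal, every synapse obeys Bessel's inequality,

$$\sum_j \mathrm{SNR}_j^2\le N. \tag{2}$$

Let $X_n=x_1+\dots+x_n$ be the net effect of the last $n$ events, with $X_0=0$, and let $\sigma_n^2=\mathbb E X_n^2$. Then $\sigma_n$ increases in steps of at most 1, and $\sqrt n\le\sigma_n\le n$. We say that a schedule has *turnover* if, for some $\Lambda\ge1$ and $0<\delta\le1$,

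$$\operatorname{corr}(X_k,X_n)\le\Lambda\,(\sigma_k/\sigma_n)^{\delta}\qquad\text{for all }1\le k\le n. \tag{3}$$

In words, the same memories do not dominate very different timescales. No stationarity is required. For example, if each event presents one memory and each memory occurs at most $B$ times, at arbitrary positions, then (3) holds with $\Lambda=B$ and $\delta=1$.

A *stationary stream* has the form $x_t=\sum_{i\ge0}\psi_i\,\xi_{t+i}$ with $\psi_i\ge0$. Memory $t$ first appeared at age $t$ and has recurred since then with weights $\psi_i$. Put $\Psi_t=\psi_0+\dots+\psi_{t-1}$. The fraction of the variance of $X_n$ due to memories that first appeared during the last $n$ events is

$$\kappa_n=\sigma_n^{-2}\sum_{t\le n}\Psi_t^2 .$$

We call $\kappa=\inf_n\kappa_n$ the *novelty* of the stream. It is positive for every summable $\psi$ with $\psi_0>0$. It is also positive for the *long-memory streams* $\psi_i\propto(1+i)^{H-3/2}$ with $1/2<H<1$, for which $\Psi_t\asymp t^{H-1/2}$ and $\sigma_t\asymp t^H$. Positive novelty implies turnover (Methods M.5).

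## Constructing the synaptic model

A *threshold network* is a finite, strongly connected directed graph. One node, $*$, is a reservoir whose level is fixed at zero. Every other node $v$ is a beaker with area $C_v>0$ and level $u_v$. Each directed tube $v\to v'$ has a threshold $\theta_{vv'}>0$. There are three rules:

1. Every tube satisfies $u_v-u_{v'}\le\theta_{vv'}$.
2. A tube carries liquid only when this bound is attained.
3. Liquid is conserved in the beakers, except that event $t$ gradually adds the signed volume $x_t$ to an input beaker $o$.

The weight $w$ is the level of $o$, measured from its resting value. We start the network at rest in the distant past. Methods M.1 and M.2 show that this defines $w$ whenever the sequence $X_n$ is unbounded, which holds almost surely under (3).

The wiring enters through one function. Let $d(v,v')$ be the smallest sum of thresholds along a path from $v$ to $v'$. Define the *depth* of a node by $r_v=\frac12[d(o,v)+d(v,o)]$, and let $V(r)$ be the total area of the beakers of depth at most $r$. Put

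$$L(r)=\int_0^rV(s)\,ds,\qquad Q=L(r_*),\qquad \chi(L(r))=\frac1{V(r)}\quad(0\le r<r_*),$$

with $\chi=0$ on $[Q,\infty]$. We call $\chi$ the *compliance*. It is the rise in $w$ per unit of added liquid once a volume $L$ has been poured into the resting network.

The input enters through one number for each event. Follow the sequence $X_t,X_{t+1},\dots$ into the past. Let $n^*$ be the first index by which it has gone both strictly above $\max_{k<t}X_k$ and strictly below $\min_{k<t}X_k$. The *swing* enclosing event $t$ is

$$\rho_t=\tfrac12\Big(\max_{k<n^*}X_k-\min_{k<n^*}X_k\Big),$$

with $\rho_t=\infty$ if there is no such index.

**Theorem 1.** *Take any threshold network and any input sequence with unbounded $X_n$. The weight does not depend on the timing of the events, satisfies $|w|\le r_*$, and is nondecreasing in every $x_t$. Wherever the derivative exists,*

$$\frac{\partial w}{\partial x_t}=\chi(\rho_t). \tag{4}$$

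## Scaling properties

Under turnover, the swing $\rho_t$ is at most a constant times $\sigma_t$ with probability at least one half. Moreover, the contributions to $w$ from different scales are nearly independent. These facts give bounds that hold for every wiring.

**Theorem 2.** *If the schedule satisfies (3), there is a constant $K=K(\Lambda,\delta)\ge1$ such that every threshold network has*

$$\mathcal S_j\ge\frac12\sum_t a_{tj}\,\chi(K\sigma_t),\qquad 
\operatorname{Var}w\le K\left[\Big(\int_0^1\chi\Big)^2+\int_1^\infty L\,\chi(L)^2\,dL\right]. \tag{5}$$

Call a network *geometric*, with constant $\Gamma$, if

$$\Gamma^{-1}\le(1+L)\,\chi(L)\le\Gamma\qquad(0\le L<Q). \tag{6}$$

This asks only that the total area grow roughly exponentially with depth. The growth rate is unspecified and may vary. Fix $b\ge3$, and let every tube have thresholds in $[1/b,b]$ in both directions. The following networks are geometric, with $\Gamma$ depending only on $b$ (Methods M.5).

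- **Chains** with $C_1=1$, ratios $C_{k+1}/C_k$ anywhere in $[1+1/b,b]$, and the reservoir at the far end. These have of order $\ln Q$ beakers.
- **Expanders** with symmetric thresholds, areas anywhere in $[1/b,b]$, and the reservoir at a node of median depth. Here degrees are at most $b$, and every set $U$ of at most half the nodes has at least $|U|/b$ outside neighbors. For a suitable $b$, almost every large 3-regular graph qualifies (Bollobás, 1988). These have of order $Q$ beakers.

Our main result is the following.

**Theorem 3.** *Let a geometric network receive a schedule with turnover. Let $T$ be the largest age with $K\sigma_T<Q$, and suppose $T\ge2$. Then $|w|\le C\ln T$, $\operatorname{Var}w\le C\ln T$, and every memory satisfies*

$$\mathrm{SNR}_j\ge c\,\sqrt{\frac N{\ln T}}\;E_j,\qquad E_j=\sum_{t\le T}\frac{a_{tj}}{\sigma_t}, \tag{7}$$

*where $c,C>0$ depend only on $\Gamma,\Lambda,\delta$. For every stationary stream with novelty $\kappa>0$,*

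$$\mathrm{SNR}_t\ge c(\Gamma,\kappa)\sqrt{\frac N{t\ln T}}\qquad(1\le t\le T). \tag{8}$$

The exponent in (8) does not depend on the correlations. In a long-memory stream, recurrence multiplies the input from a memory of age $t$ by about $t^{H-1/2}$. The larger swings reduce the gain to about $t^{-H}$, and $H$ cancels.

The horizon satisfies $Q/K-1\le T\le Q^2$. A single chain with $Q\asymp N$, and hence of order $\ln N$ beakers, therefore serves all these streams. On each of them it has an initial SNR of order at least $\sqrt{N/\ln N}$, and its SNR stays above 1 for a lifetime of order at least $N/\ln N$.

## Random networks

For uncorrelated memories we can compute exactly how much is lost by giving up tuning.

**Theorem 4.** *Consider the uncorrelated binary stream and an infinite tree of beakers with $V(r)\sim We^{\gamma r}$, where $W,\gamma>0$. Make a node of depth $r_*$ the reservoir, discard the deeper nodes, and put $T=Q^2$. If $t\to\infty$ and $t/T\to0$, then*

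$$\mathrm{SNR}_t=\left(\frac{14\,\zeta(3)}{\pi^{5/2}}+o(1)\right)\sqrt{\frac N{t\ln T}},\qquad \frac{14\,\zeta(3)}{\pi^{5/2}}=0.962\ldots \tag{9}$$

Take, for instance, a binary tree with independent, identically distributed areas and, independently, thresholds. Let both be bounded away from zero and infinity, and let the thresholds be symmetric and have a density. The growth hypothesis then holds almost surely, by the convergence theorem for nonlattice supercritical branching processes (Nerman, 1981).

The constant in (9) contains no parameter of the network. By (2), no synapse can replace it by a number larger than 1 throughout the range $\ln T\le t\le T/\ln T$. Asymptotically, a random threshold tree is within four percent of the best possible design.

## Discretization of the dynamical variables

The liquid levels need not be stored precisely. Consider the chain of $m$ beakers with areas $1,1,2,4,\dots$ and unit thresholds. It is geometric, with $\Gamma=2$ and $Q=2^m-1$.

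Replace it by $m$ stages, each holding a value $s_k\in\{-1,0,1\}$ and a bit $b_k$. A pulse $\pm1$ arriving at stage $k$ is added to $s_k$ if the result stays in range. Otherwise it toggles $b_k$. A positive pulse is passed on if the bit goes from 1 to 0, and a negative pulse is passed on if the bit goes from 0 to 1. Pulses leaving the last stage are discarded. The weight is $\hat w=\sum_ks_k$.

Initially every $s_k$ is zero and the bits are independent and fair. If $x_t=\pm1$, each event is one pulse. Real inputs also need a front-end accumulator on $[0,1)$, initialized uniformly, which emits a signed pulse whenever it wraps around.

**Theorem 5.** *For every finite input sequence, averaging over the initialization gives $\mathbb E\hat w=w$ and $\mathbb E(\hat w-w)^2\le5m$. The discrete chain therefore has exactly the same signals as the continuous one, and satisfies Theorem 3 in the limit of a long history.*

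Each stage has six states, the updates are deterministic, and rounding errors do not accumulate over time.

## Testable predictions

Equation (4) predicts that the surviving effect of a small test stimulus depends on the swing of the surrounding protocol. It is unchanged if pauses are inserted between events.

The model also predicts *return-point memory*, a property familiar from magnets (Sethna et al., 1993). Suppose a potentiation is followed by a smaller depression and then by a potentiation equal to that depression. Each bounded variable in (10) below then returns to the value it had before the depression. The weight and all subsequent plasticity are restored exactly.

Finally, a potentiating dose $x<Q$ delivered to a resting geometric network gives the response $\int_0^x\chi\asymp\ln(1+x)$. In a linear chain, scaling the amplitude of a protocol scales the response proportionally.

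## Discussion

### Optimality of the model

The next proposition shows in what sense Theorem 3 cannot be improved, and that linear dynamics cannot reproduce it. In parts (b) and (c), memories are Gaussian, the weight is any Lipschitz function of finitely many past modifications, and $p_t=\mathbb E[\partial w/\partial x_t]$. The competing synapse may be designed for the schedule.

**Proposition 6.**

*(a) No synapse satisfies (7) for all $j$ with $c>\sqrt2$, or (8) for all $t\le T$ with $c>1$.*

*(b) If $p_t$ is nonnegative and nonincreasing, then $\mathrm{SNR}_j\le\sqrt N\sum_ta_{tj}/\sigma_t$ for every $j$.*

*(c) If $p_t\ge0$ and the stream is stationary, then $t^{-1}\sum_{j\le t}\mathrm{SNR}_j\le6\sqrt{N\kappa_{2t}/t}$.*

*(d) If a linear synapse $w=\sum_tk_tx_t$ satisfies (8) with constant $c$ on the uncorrelated stream, then on the long-memory stream it has $\mathrm{SNR}_1\le C(H)\,c^{-1}T^{1/2-H}\sqrt{N\ln T}$.*

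*(e) Give the expanders above linear tubes with conductances at least $1/b$, and present uncorrelated memories at unit rate. Their lifetime is $O(\sqrt N)$.*

Consider a memory whose presentations all lie within the horizon. By (b), the untuned network is within a factor $O(\sqrt{\ln T})$ of every synapse with fading sensitivity, even one built for that memory alone. By (a), this factor is unavoidable when all memories are served together. Part (c) shows that low novelty limits every order-preserving synapse. Parts (d) and (e) show that linear synapses lose polynomial factors when the correlations or the wiring are not the intended ones.

### Relation to earlier work

The dynamics are classical outside neuroscience. They are a network form of the critical-state model of Bean (1962) and of continuum sandpiles (Prigozhin, 1996; Aronsson et al., 1996), and an instance of the sweeping process of Moreau (1977). The representation (10) is of Prandtl–Ishlinskii type, and the composition rule used in M.7 is standard in hysteresis theory (Brokate and Sprekels, 1996; Krejčí, 1996). The idea that thresholds can produce scale invariance without tuning is due to Bak et al. (1987). Radons (2008) showed that hysteresis driven by noise can generate long-time tails and $1/f$ spectra. Our contribution is to establish the memory performance of these networks, uniformly over wiring and over correlated schedules.

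Each variable in (10) is a hard-bounded synapse of the kind studied by Parisi (1986). The sum over presentations in (7) has the form of the strength function of Anderson and Schooler (1991), with a decay set by the statistics of the stream.

A recent preprint obtains the exponent $1/2$ for independent bits from majority votes over clocked dyadic blocks (*What exact recall costs*, 2026). Normalizing each timescale explicitly in this way is another route to insensitivity to correlations, but it requires a clock and a designed architecture. Fokam et al. (2026) show that linear recurrent networks trained by gradient descent learn to whiten correlated input. McClain et al. (2026) address long timescales without fine tuning in recurrent networks.

### Limitations of our theoretical framework

Two requirements of the Benna–Fusi model remain: liquid must be conserved, and potentiation must balance depression. A persistent random bias acts as a memory that is repeated forever. It violates (3), and Proposition 6(b) then limits every synapse with fading sensitivity to a $1/t$ decay.

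We have not treated finite flow rates, beakers with sloping walls, negative correlations, or correlations between synapses. Networks of comparable beakers need of order $Q$ of them; a logarithmic number suffices when the areas span many scales. Our constants for correlated streams are not optimized.

## Methods

We write $\operatorname{clip}(y;a,b)$ for the point of $[a,b]$ nearest to $y$. The constants $c,C>0$ may change from line to line. In M.3 and M.4 they depend only on $\Lambda$ and $\delta$.

### M.1 Exact solution on an arbitrary graph

A solution consists of absolutely continuous levels and nonnegative flows $J_{vv'}$ that obey the three rules. Two solutions with the same input satisfy

$$\frac{d}{d\tau}\,\frac12\sum_{v\ne *}C_v(u_v-u'_v)^2=-\sum_{v\to v'}(J_{vv'}-J'_{vv'})\big[(u_v-u_{v'})-(u'_v-u'_{v'})\big]\le0,$$

because a positive flow occurs only at the largest allowed difference. The levels are therefore determined by the initial state, and it suffices to exhibit a solution.

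For $L\ge0$, let $z_L$ be the variable that starts at zero and follows the input while confined to $[-L,L]$. An event acts on it by

$$z_L\leftarrow\operatorname{clip}(z_L+x;-L,L).$$

By induction, $|z_L-z_{L'}|\le|L-L'|$ at all times.

Order the beakers shallower than the reservoir by depth, $0=r_1\le\dots\le r_m<r_{m+1}=r_*$. Put $V_k=C_1+\dots+C_k$ and $L_k=L(r_{k+1})$, so that $L_0=0$ and $L_k-L_{k-1}=V_k(r_{k+1}-r_k)$. Define

$$\tilde u_k=\sum_{i=k}^m\frac{z_{L_i}-z_{L_{i-1}}}{V_i},$$

and set $\tilde u_v=0$ at all remaining nodes. With $c_v=\frac12[d(v,o)-d(o,v)]$, we claim that $u_v=c_v-c_*+\tilde u_v$ is a solution. The resting state is $\tilde u=0$.

For the first rule, note that $|\tilde u_v-\tilde u_{v'}|\le|r_v-r_{v'}|$. Hence

$$u_v-u_{v'}\le c_v-c_{v'}+|r_v-r_{v'}|=\max\{d(v,o)-d(v',o),\;d(o,v')-d(o,v)\}\le\theta_{vv'} .$$

Now let liquid enter at rate $q>0$. Let $k$ be the first index with $z_{L_k}<L_k$, or $k=m+1$ if there is none. By the Lipschitz bound, all the wider variables are also below their upper walls. Thus $z_{L_i}$ moves at rate $q$ for $i\ge k$ and is constant for $i<k$. If $k\le m$, beakers $1,\dots,k$ rise at rate $q/V_k$ and no other level changes.

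For $i\le k$ we have $\tilde u_1-\tilde u_i=r_i$, and so $u_o-u_i=d(o,i)$. Every tube on a shortest path from $o$ to $i$ is therefore at threshold. Sending the flow $qC_i/V_k$ along such a path for each $i$ satisfies the other two rules. If $k=m+1$, all the flow goes along a shortest path to the reservoir. Removal of liquid is symmetric. This proves the claim.

Summation by parts gives

$$w=\tilde u_1=\sum_{k=1}^m\nu_k\,z_{L_k},\qquad \nu_k=\frac1{V_k}-\frac1{V_{k+1}}\ge0,\qquad \chi(L)=\sum_{k:\,L_k>L}\nu_k, \tag{10}$$

with the convention $1/V_{m+1}=0$. The weight is thus an odd, nondecreasing function of the inputs that does not depend on their timing. Also $|w|\le\sum_k\nu_kL_k=\int\chi=r_*$.

### M.2 A single bounded variable

Start $z_L$ at $y\in[-L,L]$ just before event $n$. Let $Y_k$ equal $X_k$ plus the value of $z_L$ when $k$ events remain. Then

$$Y_n=X_n+y,\qquad Y_k=\operatorname{clip}(Y_{k+1};X_k-L,X_k+L),\qquad z_L=Y_0. \tag{11}$$

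Write $D_n=\max_{k\le n}X_k-\min_{k\le n}X_k$.

**Lemma 7.**

*(i) The final values reached from $y=L$ and from $y=-L$ differ by $(2L-D_n)_+$.*

*(ii) For fixed $y$, changing every $X_k$ by at most $\varepsilon$ changes $z_L$ by at most $\varepsilon$.*

*(iii) Suppose the history is infinite and $X_n$ is unbounded. If $L>\rho_t$, each of the last $t$ events leaves $z_L$ strictly between its walls. If $L\le\rho_t$, one of these events leaves it at a wall, and the wall is the same for all such $L$.*

*Proof.* (i) Until the two trajectories meet, the upper one is clipped only at the top and the lower one only at the bottom. Their gap decreases by exactly the increase in the range of the accumulated input.

(ii) The function clip is 1-Lipschitz in the maximum norm of its three arguments, so this follows from (11).

(iii) By symmetry, assume that the minimum is the extreme broken at $n^*$. Let $\underline X$ and $\overline X$ be the minimum and maximum over $k<n^*$. The minimum is attained at some $k_0<t$. The maximum is attained at some $k_1\ge t$, and $X_k<\overline X$ for $k<t$.

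Suppose $L>\rho_t$, so that $\overline X-L<\underline X+L$. We have $Y_{n^*}<\underline X+L$ and $Y_{k_1}\ge\overline X-L$, and (11) preserves both inequalities as $k$ decreases. Hence $Y_t\in[\overline X-L,\underline X+L)$. This set lies in the interior of $[X_k-L,X_k+L]$ for every $k<t$.

Suppose $L\le\rho_t$. Then $Y_{k_1}\ge\underline X+L$, and (11) again preserves the inequality. Hence $Y_{k_0}=X_{k_0}+L$, so event $k_0+1\le t$ leaves $z_L$ at its upper wall. If the minimum is never broken, the same argument applies with any $k_1\ge t$ for which $X_{k_1}\ge\underline X+2L$. ∎

By (i), $z_L$ is independent of everything before event $n$ once $D_n\ge2L$. This defines the present weight.

In the first case of (iii), $\partial z_L/\partial x_t=1$. In the second case, changing $x_t$ in the direction of the wall has no effect. Summing with the weights $\nu_k$ shows that one of the one-sided derivatives of $w$ equals $\chi(\rho_t)$. This completes the proof of Theorem 1.

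### M.3 Fluctuations of the input

Write $X_n=\langle A(n),\xi\rangle$, where $A_j(n)=\sum_{t\le n}a_{tj}$ and $\|A(n)\|=\sigma_n$. For $s\ge1$, let $n(s)$ be the first $n$ with $\sigma_n\ge s$. Then $s\le\sigma_{n(s)}\le2s$.

In this subsection the $\xi_j$ are independent and symmetric. They are either all standard Gaussian, or all supported in $[-1,1]$ with variances at least $1/3$. We use two published inequalities.

First, associated centered random variables with partial sums $S_k$ satisfy $\mathbb E(\max_{1\le k\le n}S_k)^2\le\operatorname{Var}S_n$ (Newman and Wright, 1981). Nonnegative linear combinations of independent variables are associated. Applying the inequality to both signs gives, for every set $J$ of memories,

$$\mathbb E\max_{k\le n}\Big(\sum_{j\in J}A_j(k)\xi_j\Big)^2\le2\sum_{j\in J}A_j(n)^2. \tag{12}$$

Second, a convex $\lambda$-Lipschitz function $F$ of $\xi$ satisfies $\mathbb P(|F-\operatorname{median}F|>s)\le4e^{-s^2/16\lambda^2}$. This is the inequality of Talagrand (1996) in the bounded case and Gaussian concentration in the other. It is dimension-free, so it extends to the convergent series used below.

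**Lemma 8.** *Under (3), for all $s,M\ge1$,*

$$\mathbb P\Big(\max_{k\le n(Ms)}X_k\le s\Big)\le CM^{-c},$$

*and the same holds for $-X$.*

*Proof.* We may assume $M\ge4$. Put $\ell=\lfloor\log_2M\rfloor-1$. For $1\le i\le\ell$, let $n_i=n(2^{i+1}s)$ and $e_i=A(n_i)/\sigma_{n_i}$. By (3), $\langle e_i,e_{i'}\rangle\le2\Lambda\,2^{-\delta|i-i'|}$. The Gram matrix of the $e_i$ therefore has norm at most $C$, and

$$F(\xi)=\Big(\sum_{i\le\ell}\langle e_i,\xi\rangle_+^2\Big)^{1/2}$$

is convex and $C$-Lipschitz. Symmetry gives $\mathbb EF^2\ge\ell/6$. By concentration, the median of $F$ is at least $\sqrt{\ell/6}-C$, and $\mathbb P(F\le\sqrt\ell/4)\le Ce^{-c\ell}$. If $F>\sqrt\ell/4$, some $i$ has $X_{n_i}>\sigma_{n_i}/4\ge s$. ∎

In particular, $X_n$ is almost surely unbounded.

### M.4 Signal and noise

**Signal.** For a bounded nondecreasing function $f$, we have $\mathbb E[\xi f(\xi)]\ge\mathbb Ef'(\xi^*)$, with equality if $f$ is Lipschitz. Here $\xi^*$ is uniform on $[-1,1]$ when $\xi=\pm1$, and Gaussian when $\xi$ is Gaussian.

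If $\rho_t<L$, Lemma 7(iii) shows that locally $z_L$ equals $X_t$ plus a nondecreasing function of the older inputs. Its derivative with respect to $\xi_j$ is then at least $A_j(t)$. That derivative is therefore at least $\sum_ta_{tj}\mathbf 1\{\rho_t<L\}$. With (10), this gives

$$\mathcal S_j\ge\sum_ta_{tj}\,\mathbb E^*\chi(\rho_t), \tag{13}$$

where $\mathbb E^*$ indicates that $\xi_j$ has been replaced by $\xi^*$. The estimates of M.3 apply to this modified law.

Fix $t$. Put $s=4\sigma_t$ and $n=n(Ms)$, where the constant $M$ makes the bound in Lemma 8 at most $1/16$. By (12) and Lemma 8, each of the following events has probability at least $7/8$:

- $|X_k|\le s$ for all $k<t$;
- $X_k$ goes both above $s$ and below $-s$ by index $n$;
- $|X_k|\le4\sigma_n$ for all $k\le n$.

On their intersection, $n^*\le n$ and $\rho_t\le4\sigma_n\le32M\sigma_t$. Since $\chi$ is nonincreasing, (13) gives the first inequality in (5).

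**Noise.** The variables $f_L=z_L/L$ have mean zero and lie in $[-1,1]$. We claim that

$$|\mathbb Ef_Lf_{L'}|\le C(L/L')^{c}\qquad(1\le L\le L'). \tag{14}$$

Put $M=(L'/L)^{\delta/4}$, $k=n(2ML)$ and $n=n(2ML')$. By Lemmas 7(i) and 8, except with probability $CM^{-c}$, the value of $f_L$ is unchanged if we restart it from zero $k$ events ago. The same holds for $f_{L'}$ restarted $n$ events ago.

Let $e=A(k)/\sigma_k$ and $e'=A(n)/\sigma_n$. By (3), $\varepsilon=\langle e,e'\rangle\le2\Lambda(L/L')^\delta$. Split the memories using $J=\{j:e_j>e'_j\}$. Since the coefficients are nonnegative,

$$\sum_{j\notin J}e_j^2\le\varepsilon,\qquad\sum_{j\in J}e_j'^2\le\varepsilon .$$

Let $g$ be the restarted $f_L$ with all memories outside $J$ set to zero. Let $g'$ be the restarted $f_{L'}$ with all memories in $J$ set to zero. Then $g$ and $g'$ are independent, centered, and bounded by 1. By Lemma 7(ii) and (12), each deletion changes the corresponding variable by at most $4M\sqrt{2\varepsilon}\le C(L/L')^{\delta/4}$ in mean absolute value. Since $\mathbb Egg'=0$, this proves (14).

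The terms of (10) with $L_k<1$ sum to at most $\int_0^1\chi$ in absolute value. For $i\ge0$, let $\beta_i$ be the sum of $\nu_kL_k$ over $L_k\in[2^i,2^{i+1})$. By (14), the remaining terms have variance at most

$$C\sum_{i,i'}\beta_i\beta_{i'}2^{-c|i-i'|}\le C\sum_i\beta_i^2 .$$

We have $\beta_0\le2\int_0^1\chi$. For $i\ge1$ and every $L\in[2^{i-1},2^i)$, we have $\beta_i\le4L\chi(L)$. Squaring this and integrating against $dL/L$ gives the second inequality in (5). Theorem 2 follows.

### M.5 Geometric networks and stationary streams

Inserting (6) into (5) gives $\mathcal S_j\ge cE_j$ and $\operatorname{Var}w\le C\ln(1+Q)$. Also $r_*=\int\chi\le\Gamma\ln(1+Q)$. Since $Q\le K\sigma_{T+1}\le K(T+1)$, this proves (7) and the bounds on $w$.

We next show that positive novelty implies turnover. In a stationary stream, $X_{2n}-X_n$ has variance $\sigma_n^2$ and involves only memories older than $n$. Its covariance with $X_n$ is thus at most $\sqrt{1-\kappa}\,\sigma_n^2$. Define $\delta\in(0,1/2]$ by $4^{1-\delta}=2+2\sqrt{1-\kappa}$. Then $\sigma_{2n}\le2^{1-\delta}\sigma_n$, and monotonicity gives

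$$\sigma_n\le2(n/k)^{1-\delta}\sigma_k\qquad(k\le n).$$

Let $G(i)=\mathbb Ex_tx_{t+i}\ge0$ be the autocovariance. Then

$$\mathbb EX_kX_n\le k\sum_{|i|<n}G(i)\le \frac{k\,\sigma_{2n}^2}{n}\le\frac{4k\,\sigma_n^2}{n}.$$

Together these give $\operatorname{corr}(X_k,X_n)\le8(k/n)^\delta\le16(\sigma_k/\sigma_n)^\delta$, which is (3).

For $t\le T$ we have $E_t\ge\Psi_t/\sigma_t$ and $t\Psi_t^2\ge\kappa\sigma_t^2$. Hence $E_t\ge\sqrt{\kappa/t}$, which proves (8) and completes the proof of Theorem 3.

To check the examples, suppose there are constants $h<r_*$ and $B$ with

$$2V(r)\le V(r+h)\le BV(r)\qquad(0\le r<r_*-h).$$

Summing a geometric series gives $L(r)\le2hV(r)$. For $r\ge h$ we have $L(r)\ge hV(r)/B$, and for $r<h$ we have $C_o\le V(r)\le BC_o$. These bounds imply (6).

For the chains, the displayed inequalities are immediate. In the expanders, increasing $r$ by $b$ multiplies the number of nodes by at least $1+1/b$, which gives the lower bound for a suitable $h$. Every node of depth at most $r+h$ is within $hb+1$ tubes of a node of depth at most $r$, which gives the upper bound. If $r_*\le h$, only boundedly many beakers matter and (6) holds directly.

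### M.6 The constant for uncorrelated memories

Under the hypothesis of Theorem 4, the compliance of the infinite tree satisfies $L\chi(L)\to1/\gamma$. The reservoir sets it to zero for $L\ge Q$.

**Signal.** The weight is Lipschitz in $x_t$, so (4) gives $\mathcal S_t=\mathbb E^*\chi(\rho_t)$. In the same way, $\mathbb E[z_Lx_t]=\mathbb P^*(\rho_t<L)$.

For integer $L$, the value of $z_L$ before event $t$ is uniform on $\{-L,\dots,L\}$. Averaging the effect of flipping $x_t$ over these values gives a telescoping sum. By Lemma 7(i),

$$\mathbb P^*(\rho_t<L)=\frac{\mathbb E(2L-D_{t-1})_+}{2L+1}.$$

By Donsker's theorem, $\mathbb P^*(\rho_t<\lambda\sqrt t)\to\mathbb E(1-D/2\lambda)_+$, where $D$ is the range of Brownian motion on $[0,1]$. The limit is the probability that Brownian motion, started uniformly in an interval of length $2\lambda$, stays in it for unit time. This probability is

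$$P(\lambda)=\sum_{k\text{ odd}}\frac8{\pi^2k^2}\,e^{-\pi^2k^2/8\lambda^2}.$$

We have $\rho_t\ge D_{t-1}/2$. Splitting the walk into blocks of length of order $L^2$ shows that $\mathbb P(D_{t-1}<2L)\le Ce^{-ct/L^2}$ for $L\ge1$. The variables $\sqrt t\,\chi(\rho_t)$ are therefore uniformly integrable. Since $Q/\sqrt t\to\infty$,

$$\sqrt t\,\mathcal S_t\to\frac1\gamma\int_0^\infty\frac{P(\lambda)}{\lambda^2}\,d\lambda=\frac{8\sqrt2}{\gamma\pi^{5/2}}\sum_{k\text{ odd}}k^{-3}=\frac{7\sqrt2\,\zeta(3)}{\gamma\pi^{5/2}}. \tag{15}$$

**Noise.** Take integers $1\le L\le L'$, and write $z=z_L$ and $y=z_{L'}-z_L$. Let $g(z)=z^3-(3L^2+3L+1)z$. Since $g(\pm(L+1))=g(\pm L)$, the expected one-step change of $g(z)$ is $3z$, including at the walls.

The variable $y$ changes only when $z$ is pushed against a wall and $z_{L'}$ is not. Because $z_{L'}=L'$ forces $z=L$, this happens at each wall with probability $\frac12\big[\frac1{2L+1}-\frac1{2L'+1}\big]$. Stationarity of $\mathbb E[y\,g(z)]$ gives

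$$0=3\,\mathbb E[yz]+g(L)\Big[\frac1{2L+1}-\frac1{2L'+1}\Big].$$

Using $g(L)=-L(L+1)(2L+1)$ and $\mathbb Ez^2=L(L+1)/3$, we obtain

$$\mathbb E[z_Lz_{L'}]=\frac{L(L+1)}3\Big(2-\frac{2L+1}{2L'+1}\Big).$$

Rounding $L$ changes $z_L$ by at most 1. Hence, for real $L'=e^sL$ with $s\ge0$,

$$\mathbb Ef_Lf_{L'}=\tfrac13e^{-s}(2-e^{-s})+O(1/L).$$

Place the mass $\nu_kL_k$ at the point $\ln L_k$. Since $L\chi(L)\to1/\gamma$, an interval of fixed length $\varepsilon$ has mass tending to $\varepsilon/\gamma$ as it moves to infinity below $\ln Q$. The mass at $\ln Q$ is bounded. The bound (14) controls widely separated pairs, so

$$\frac{\operatorname{Var}w}{\ln Q}\to\frac2{\gamma^2}\int_0^\infty\frac13e^{-s}(2-e^{-s})\,ds=\frac1{\gamma^2}.$$

Combining this with (15) and $\ln T=2\ln Q$ proves Theorem 4.

### M.7 The chain with quantized variables

In this chain $V_k=2^{k-1}$ and $L_k=2^k-1$. Let $Z$ be the input accumulated since the start, and put $P_k=Z-z_{L_k}$. Thus $P_0=Z$, and $P_k$ is updated by clipping to $[Z-L_k,Z+L_k]$.

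Write $q=2^{k-1}$. Since $|P_k-P_{k-1}|\le q$, an upward event satisfies

$$\max\{P_k,\,Z-L_k\}=\max\{P_k,\,\max(P_{k-1},Z-L_{k-1})-q\},$$

and downward events are symmetric. So $P_k$ can equally be updated by clipping it to within $q$ of the updated $P_{k-1}$.

Let $\phi$ be uniform on $[0,2^m)$, and define

$$I_k=\lfloor(P_{k-1}+\phi)/q\rfloor,\qquad O_k=\lfloor(P_k+\phi)/q\rfloor .$$

A nondecreasing map commutes with clipping, so $O_k\leftarrow\operatorname{clip}(O_k;I_k-1,I_k+1)$. Also $I_{k+1}=\lfloor O_k/2\rfloor$. These are the rules of the discrete chain, with $s_k=I_k-O_k$ and $b_k=O_k\bmod2$. The binary digits and the fractional part of $\phi$ supply the stated initialization.

Averaging over $\phi$ gives $\mathbb Es_k=(z_{L_k}-z_{L_{k-1}})/V_k$, and hence $\mathbb E\hat w=w$.

As a function of $\phi$, the error $\epsilon_k=s_k-\mathbb Es_k$ has mean zero and absolute value at most 1. It has period $2^{k-1}$ and is piecewise constant with at most two jumps per period. For $k<k'$, the product $\epsilon_k\epsilon_{k'}$ integrates to zero over each period of $\epsilon_k$ that contains no jump of $\epsilon_{k'}$. Thus $|\mathbb E\epsilon_k\epsilon_{k'}|\le2\cdot2^{k-k'}$. Summing over pairs gives $\mathbb E(\hat w-w)^2\le5m$, which proves Theorem 5.

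## Supplemental Information

### S.1 Limits on other synaptic models

We prove Proposition 6.

**(a)** All covariances of the $x_t$ are nonnegative, so

$$\sum_jE_j^2=\sum_{s,t\le T}\frac{\mathbb Ex_sx_t}{\sigma_s\sigma_t}\ge\sum_{t\le T}\frac{\sigma_t^2-\sigma_{t-1}^2}{\sigma_t^2}\ge\ln\sigma_T\ge\tfrac12\ln T .$$

We used $\sigma_t^2\le4\sigma_{t-1}^2$ for $t\ge2$, and $1-1/y\ge\frac12\ln y$ on $[1,4]$. The first assertion now follows from (2). The second follows from (2) and $\sum_{t\le T}1/t\ge\ln T$.

**(b)** Gaussian integration by parts gives $\mathcal S_j=\sum_tp_ta_{tj}$. For each $t$, this sum is at least $p_tA_j(t)$. By (2), $\operatorname{Var}w\ge p_t^2\sigma_t^2$. Substituting $p_t\le\sqrt{\operatorname{Var}w}/\sigma_t$ into the formula for $\mathcal S_j$ gives the claim.

**(c)** Extend the stream into the future, and put $U=\sum_{s=1-t}^{2t}x_s$. Its standard deviation is at most $3\sigma_t$. For $1\le s\le t$, we have $\mathbb Ex_sU\ge\sum_{|i|<t}G(i)\ge\sigma_t^2/t$. Integration by parts gives

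$$\frac{\sigma_t^2}t\sum_{s\le t}p_s\le\mathbb E[wU]\le3\sigma_t\sqrt{\operatorname{Var}w}.$$

The claim follows because $\sum_{j\le t}\mathcal S_j\le\Psi_t\sum_{s\le t}p_s$ and $t\Psi_t^2\le\kappa_{2t}\sigma_{2t}^2\le4\kappa_{2t}\sigma_t^2$.

**(d)** Normalize so that $\sum_tk_t^2=1$. The hypothesis says that $k_t\ge c/\sqrt{t\ln T}$ for $t\le T$. On the long-memory stream, $\mathcal S_j\ge c\,\Psi_j/\sqrt{j\ln T}$ for $j\le T$. By (2), $\operatorname{Var}w\ge c^2T^{2H-1}/(C(H)^2\ln T)$, whereas $\mathcal S_1=k_1\psi_0\le1$.

**(e)** The impulse response $k(\tau)$ at the input of a network with linear tubes is a positive mixture of decaying exponentials, with $k(0)=1/C_o$. Its integral is the effective resistance between $o$ and the reservoir. This is at most $2/\lambda_2$, where $\lambda_2$ is the spectral gap of the weighted graph Laplacian. Cheeger's inequality bounds $\lambda_2$ below in terms of $b$. Hence $k(\tau)\le C/\tau$, and $\mathrm{SNR}_t\le\sqrt N\,k(t-1)/k(0)\le C\sqrt N/(t-1)$ for $t\ge2$. ∎
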